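# Removing Gaussian noise from the operator of an inverse problem, up to a stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem $Y=Af+\varepsilon\xi$ when $A$ is block diagonal and is itself observed in Gaussian noise of level $\sigma$, the law of all noises being known. This covers noisy eigenvalues as well as a fully noisy Galerkin matrix. We construct a random transformation of the data that retains the blocks whose smallest observed singular value exceeds a threshold. On these blocks its output is, up to a small total variation error, a Gaussian observation of $f$ with known covariance. Within a factor arbitrarily close to one, this is the covariance of the known-operator problem with $\varepsilon^2$ replaced by $\varepsilon^2+\sigma^2|\theta_k|^2$, where $\theta_k$ is the $k$th block of $f$. The bound is non-asymptotic and holds for every signal and every ratio $\sigma/\varepsilon$. Every known-operator procedure, including the risk hull method, therefore carries over to the retained blocks, for every bounded loss. For isotropic operator noise, the new noise level is locally optimal. The threshold has the optimal order $\sigma\sqrt{\log M}$ for $M$ real eigenvalues. For an $n\times n$ matrix it has order $\sigma\sqrt n\log n$, which is optimal up to logarithmic factors.

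*Keywords:* Noisy operator; Comparison of experiments; Risk hull; Stopping rule

## 1. Introduction

A linear operator $A$ between two separable Hilbert spaces acts on an unknown function $f$, and we observe
$$Y=Af+\varepsilon\xi, \tag{1.1}$$
where $\xi$ is a Gaussian white noise. If $A$ is compact and known, its singular value decomposition turns (1.1) into $y_k=b_k\theta_k+\varepsilon\xi_k$. Each $b_k^{-1}y_k$ is then Gaussian, with mean $\theta_k$ and known variance. Much of the theory rests on this fact. An example is the risk hull minimization (RHM) of Cavalier and Golubev (2006), whose penalty is computed from the law of the noise.

Often the operator has to be measured too. One observes $x_k=b_k+\sigma\zeta_k$, or a noisy matrix if the eigenfunctions are unknown. The theory has been rebuilt for this situation one procedure at a time. Cavalier and Hengartner (2005) treated unbiased risk estimation, Cavalier and Raimondo (2007) wavelet thresholding, and Johannes and Schwarz (2013) adaptive projection. Noisy matrices were studied by Efromovich and Koltchinskii (2001), Hoffmann and Reiß (2008), Delattre et al. (2012) and Spokoiny (2025). Tests, quadratic functionals and Bayesian methods each needed a further analysis (Marteau and Sapatinas, 2017; Kroll, 2019; Trabs, 2018).

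Marteau (2009) proved that RHM remains stable when $x_k$ replaces $b_k$. He assumed polynomially decaying eigenvalues and $\sigma=O(\varepsilon)$, and stopped as soon as $|x_k|\le\sigma\log^{3/2}(1/\sigma)$. He explained the result by a heuristic, his equation (3.6), which amounts to
$$x_k^{-1}y_k\ \approx\ \mathcal N\big(\theta_k,\ b_k^{-2}(\varepsilon^2+\sigma^2\theta_k^2)\big), \tag{1.2}$$
and he asked for methods that account for the additional variance.

If (1.2) held for the joint law of all the coordinates, with observable variances, every procedure would be stable for the same reason. The ratios cannot be expected to have this property. The next term in their expansion has mean $\theta_k\sigma^2/b_k^2$. In an average of $M$ comparable coordinates it can dominate the standard deviation once $b_k\ll\sigma\sqrt M$, long before the stopping rule intervenes.

We show that a different, randomized statistic does have this property. Above a data-driven threshold it is jointly Gaussian up to a small total variation error, it is centered at $\theta$, and its covariance is observed and almost equal to the one in (1.2). The same holds for matrix blocks of any size (Theorem 1). The noises must be Gaussian with known law, but nothing is assumed on $f$, on the decay of the spectrum or on $\sigma/\varepsilon$. For isotropic operator noise there is a local converse, valid for every bounded loss (Theorem 2). No such reduction exists for $M$ eigenvalues below a small multiple of $\sigma\sqrt{\log M}$, nor for an $n\times n$ matrix with singular values below a small multiple of $\sigma\sqrt{n/\log n}$ (Theorem 3).

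These are comparisons of experiments in the sense of Le Cam (1986), with a slack in the noise level. The closest result known to us is due to Lou et al. (2025). They transform a scalar Gaussian observation into one whose mean is a nonlinear function of the original mean, by correcting a signed kernel. Our scalar construction follows that plan and uses the imaginary noise of Stefanski and Cook (1995). A saddle point argument then yields an almost efficient variance down to the optimal threshold. Our matrix construction is different. It writes an inverse as a combination of rotations, an idea from quantum linear system algorithms (Childs et al., 2017). The new point is that these rotations can be performed with a noisy matrix while the noise remains white and of known level.

Section 2 describes the model and the transformation. The results are stated and discussed in Section 3. Section 4 contains the technical lemmas and Section 5 the proofs of the theorems.

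## 2. The reduction

### 2.1. Statement of the problem

For $k$ in a finite or countable set, we observe
$$y_k=A_k\theta_k+\varepsilon\xi_k,\qquad X_k=A_k+\sigma W_k. \tag{2.1}$$
The vectors $\theta_k\in\mathbb R^{n_k}$ and the real $n_k\times n_k$ matrices $A_k$ are unknown. The levels $\varepsilon,\sigma>0$ are known. The $\xi_k$ are standard Gaussian vectors, the $W_k$ are centered Gaussian matrices with known law, and all are independent. We normalize $\sigma$ so that
$$\operatorname{Var}\langle a,W_ka'\rangle\le|a|^2|a'|^2\qquad\text{for all }a,a'\in\mathbb R^{n_k}. \tag{2.2}$$
The noise is called *isotropic* if equality always holds in (2.2). The following examples are isotropic.

- If all $n_k=1$, we obtain the model of Marteau (2009). We then write $b_k,x_k$ for $A_k,X_k$.
- A complex eigenvalue of a convolution, observed in circular Gaussian noise, is a block of size two.
- Blocks whose noise has independent standard entries give the model of Delattre et al. (2012).
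- A general operator observed in white noise gives one block, its $n\times n$ Galerkin section. If this section is invertible, (2.1) holds with $\theta_1$ equal to the Galerkin solution.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\lambda(A)$ for the smallest singular value, $\preceq$ for the order of symmetric matrices and $d_{TV}$ for the total variation distance. The letters $c,C$ denote positive absolute constants, which may change from line to line. Set
$$s(u)=\sqrt{\varepsilon^2+\sigma^2|u|^2},\qquad V_k=s(\theta_k)^2(A_k^TA_k)^{-1}, \tag{2.3}$$
the latter for invertible $A_k$. For $n_k=1$, $V_k$ is the variance in (1.2).

We repeatedly use a standard device to *split* an observation $Z=\mu+G$, where $G$ is centered Gaussian with known law. Given positive weights $w_1,\dots,w_p$ with sum one, simulate independent $G_i$ distributed as $G/\sqrt{w_i}$, and put $Z_i=Z+G_i-\sum_jw_jG_j$. A covariance computation shows that the $Z_i$ are independent and distributed as $\mu+G/\sqrt{w_i}$.

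### 2.2. Division by a noisy matrix

The main step is to divide a Gaussian vector by a matrix close to the identity, which is only seen in noise. For $n\ge1$ and $\ell\ge1\vee\log n$, define
$$\Lambda(n,\ell)=\begin{cases}\sqrt{1+\ell}&\text{if }n=1,\\ \ell\sqrt{n+\ell}&\text{if }n\ge2.\end{cases}$$

**Proposition 1.** *There are positive absolute constants $\delta_0,c_1,C_1,C$ with the following property. Let $0<\delta\le\delta_0$ and $\ell\ge1\vee\log n$. Suppose that we observe*
$$r=Bg+\eta,\qquad Z=B+G,$$
*where $\eta\sim\mathcal N(0,I_n)$ and $G$ is an independent centered Gaussian matrix with*
$$\operatorname{Var}\langle a,Ga'\rangle\le\kappa^2|a|^2|a'|^2,\qquad \kappa=c_1\delta^2/\Lambda(n,\ell). \tag{2.4}$$
*There is a randomized map $\mathrm{Div}$, depending only on $\delta,n,\ell$ and, measurably, on the covariance of $G$, such that*
$$d_{TV}\Big(\mathrm{Div}(r,Z),\ \mathcal N\big(g,(1+C_1\delta)^2I_n\big)\Big)\le Ce^{-\ell}$$
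*whenever*
$$\|B-I\|\le\delta,\qquad |g|\le4\sqrt{(n+\ell)/\delta}. \tag{2.5}$$

Even an exact multiplication by $B^{-1}$ would leave a noise with unknown covariance $(B^TB)^{-1}$. An unknown rotation, on the other hand, leaves white noise white. This is why we work with rotations for $n\ge2$. The map $\mathrm{Div}$ is constructed in Lemmas 2 and 3.

### 2.3. Transformation of the data

Fix $\delta\in(0,\delta_0]$ and numbers $\ell_k\ge1\vee\log n_k$. With $C_0=6\vee c_1^{-1}$, define
$$\tau_k=C_0\,\delta^{-5/2}\sigma\,\Lambda(n_k,\ell_k),\qquad \Omega=\sum_ke^{-\ell_k}. \tag{2.6}$$
Split each $(X_k,y_k)$ into three copies $(X_k^{(i)},y_k^{(i)})$ with weights $\delta$, $1-2\delta$ and $\delta$. We call the collection of first copies the *pilot*.

*Step 1: stopping rule.* Put $\tilde A_k=X_k^{(1)}$ and retain the blocks in
$$\mathcal K=\{k:\lambda(\tilde A_k)\ge\tau_k\}.$$
For $k\in\mathcal K$, set $u_k=\tilde A_k^{-1}y_k^{(1)}$ and $\hat s_k=s(u_k)/\sqrt{1-2\delta}$.

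*Step 2: residual.* Given the pilot, $(y_k^{(2)}-X_k^{(2)}u_k)/\hat s_k$ is Gaussian. Its covariance is known and, by (2.2), at most $I$. Add simulated centered Gaussian noise to make the covariance equal to $I$, and call the result $r_k$.

*Step 3: division.* Randomizing independently in each block, return
$$z_k=u_k+\hat s_k\tilde A_k^{-1}\,\mathrm{Div}\big(r_k,X_k^{(3)}\tilde A_k^{-1}\big),\qquad \tilde V_k=(1+C_1\delta)^2\hat s_k^2(\tilde A_k^T\tilde A_k)^{-1}. \tag{2.7}$$

Note that $\mathcal K$ and the $\tilde V_k$ depend on the pilot only.

## 3. Theoretical results

### 3.1. Main result

**Theorem 1.** *Consider model (2.1)–(2.2), with arbitrary $(A_k)$, $(\theta_k)$ and $\varepsilon,\sigma>0$. Let $\delta$ and $(\ell_k)$ be as in Section 2.3.*

*(i) Let $\eta_k$ be independent standard Gaussian vectors, independent of the pilot. Then*
$$d_{TV}\Big(\big(\text{pilot},(z_k)_{k\in\mathcal K}\big),\ \big(\text{pilot},(\theta_k+\tilde V_k^{1/2}\eta_k)_{k\in\mathcal K}\big)\Big)\le C\Omega .$$

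*(ii) With probability at least $1-2\Omega$, the set $\mathcal K$ contains $\mathcal K_0=\{k:\lambda(A_k)\ge2\tau_k\}$, and for all $k\in\mathcal K$ the matrix $A_k$ is invertible and*
$$(1-C\delta)V_k\preceq\tilde V_k\preceq(1+C\delta)V_k. \tag{3.1}$$

A *known-operator procedure* is a measurable rule that receives an index set $\mathcal J$, covariances $v=(v_k)_{k\in\mathcal J}$ and independent observations with laws $\mathcal N(\theta_k,v_k)$. Denote its risk by $R(\theta,\mathcal J,v)$.

**Corollary 1.** *Apply any known-operator procedure to $(\mathcal K,\tilde V,z)$. For any loss with values in $[0,L]$, its risk in model (2.1)–(2.2) is at most*
$$\sup_{\mathcal J,v}R(\theta,\mathcal J,v)+CL\Omega,$$
*where the supremum is over $\mathcal J\supset\mathcal K_0$ and over $v$ satisfying the bounds in (3.1).*

Indeed, by (i) the risk is at most $\mathbb ER(\theta,\mathcal K,\tilde V)+CL\Omega$, and (ii) concludes. The quadratic loss is covered as soon as some bound on the norm of $f$ is available, by projecting the estimator on the corresponding ball. The bound may be very crude, since $\Omega$ is exponentially small in the $\ell_k$.

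Consider for instance scalar blocks, and take $\ell_k=\log(k^2/\sigma^p)$ for a fixed $p\ge1$ and $\delta=\log^{-1/3}(1/\sigma)$. Then $\Omega\le2\sigma^p$, and $\tau_k=O(\sigma\log^{4/3}(1/\sigma))$ for $k\le\sigma^{-2}$. As $\sigma\to0$, the threshold is below that of Marteau (2009), and the variances agree with (1.2) up to a factor $1+o(1)$.

We may then run RHM on the $z_k$, with the penalty computed from the $\tilde V_k$. It inherits every known-operator oracle inequality whose hypotheses hold for the variance sequences in Corollary 1. The comparison between a noisy and a true penalty, which is the delicate point in Marteau (2009), is no longer needed. In particular, the operator noise puts no additional constraint on the tuning constant of the hull.

The corollary applies equally to thresholding in any basis, to other norms, to tests and to confidence sets. For example, a confidence set with level $1-\alpha$ for all known covariances keeps level $1-\alpha-C\Omega$.

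### 3.2. Optimality

We first show that the noise level $s(\theta_k)$ cannot be improved, whatever the statistical question.

Suppose that there are finitely many blocks. Fix $(A^0,\theta^0)$ and put $s_k=s(\theta_k^0)$. Let $\Theta$ be any set of signals satisfying
$$|A_k^0(\theta_k-\theta_k^0)|\le s_k\sqrt{(n_k+\ell_k)/\delta}\qquad\text{for all }k. \tag{3.2}$$
Let $\mathcal A$ be the set of operators such that, for all $k$, $\|A_k(A_k^0)^{-1}-I\|\le\delta$ and $A_k-A_k^0$ lies in the support of $W_k$. The last condition is void for scalar and full blocks.

Fix a decision problem about $\theta$ with loss in $[0,1]$, and allow randomized rules. Let $\mathcal R$ be its minimax risk over $\mathcal A\times\Theta$ in model (2.1). Let $\mathcal R_0(\gamma)$ be its minimax risk over $\Theta$ in the known-operator model $(A_k^0\theta_k+\gamma s_k\eta_k)_k$.

**Theorem 2.** *Assume that the operator noise is isotropic and that $\lambda(A_k^0)\ge4\tau_k$ for all $k$. Then*
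$$\mathcal R_0(1-C\delta)-C\Omega\ \le\ \mathcal R\ \le\ \mathcal R_0(1+C\delta)+C\Omega .$$

The neighborhood (3.2) need not shrink with the noise. For a scalar block, the largest admissible $\ell_k$ turns it into $|\theta_k-\theta_k^0|\le c\delta^2\sqrt{(\theta_k^0)^2+\varepsilon^2/\sigma^2}$.

We now turn to the threshold. For $M$ scalar blocks, take $\ell_k=2\log M$. For one block of size $n$, take $\ell_1=\log n$. Theorem 1 then applies with $\delta\to0$, $\Omega\to0$ and all blocks in $\mathcal K_0$ as soon as, respectively,
$$\frac{\min_k|b_k|}{\sigma\sqrt{\log M}}\to\infty,\qquad\frac{\lambda(A_1)}{\sigma\sqrt n\log n}\to\infty. \tag{3.3}$$
Below, the error of a test is its largest error probability over the two hypotheses.

**Theorem 3.** *Let $\varepsilon,\sigma>0$ be arbitrary.*

*(a) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Consider $M\to\infty$ scalar blocks with standard noise and $b_k\in[\rho\sigma,2\rho\sigma]$, where $0<\rho^2\le c_\gamma\log M$. There are two hypotheses on $\theta\in[1/2,1]^M$ whose minimax error tends to $1/2$ in model (2.1), and to $0$ when one observes $\mathcal N(\theta,M^\gamma I)$.*

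*(b) Consider one block of size $n\to\infty$, with independent standard noise entries and singular values in $[\rho\sigma,3\rho\sigma]$. Assume that $\rho\to\infty$ and $\rho^2\le cn/\log n$, for a small absolute constant $c$. There are two hypotheses on $\theta$, with $|\theta|^2\le2$, whose minimax error tends to $1/2$ in model (2.1), and to $0$ when one observes $\mathcal N(\theta,\rho^{-3/2}I)$.*

Take $\varepsilon\le\sigma$ and $\rho\ge1$. Then $V_k\le2$ in (a), and $V_1\preceq3\rho^{-2}I$ in (b). In both cases no transformation can satisfy the conclusion of Theorem 1 on all blocks, even with $1+C\delta$ replaced by an arbitrary constant. For eigenvalues the change is abrupt. Well above $\sigma\sqrt{\log M}$, a variance inflation of $1+o(1)$ suffices. Well below, an inflation of order $M^\gamma$ does not.

### 3.3. Conclusion

Above the threshold, Gaussian noise in the operator can be exchanged for Gaussian noise in the data, once and for all procedures. The dependence on the size of $\theta$ found by Marteau (2009) is thus a feature of the experiment, and $\varepsilon^2+\sigma^2|\theta_k|^2$ is its exact form for isotropic noise. The stopping rule also acquires an intrinsic meaning, since it delimits the range where the exchange is possible. Particular problems may still be solvable beyond it.

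Our results concern the transformed data and say nothing new about plug-in estimators. Theorem 2 is not an asymptotic equivalence, because of the factors $1\pm C\delta$. A logarithmic gap remains between (3.3) and Theorem 3(b). We have not optimized the constants or the power of $\delta$, and we make no claim about numerical performance.

## 4. Technical lemmas

Throughout, $D=n+\ell$, and $\delta_0\le1/6$ is a sufficiently small absolute constant. If $\eta$ is a centered Gaussian vector in $\mathbb R^n$ with covariance at most $vI$, and $W$ is an $n\times n$ matrix as in (2.2), then
$$P\big(|\eta|>\sqrt v(\sqrt n+\sqrt{2\ell})\big)\le e^{-\ell},\qquad P\big(\|W\|>6\sqrt D\big)\le e^{-\ell}. \tag{4.1}$$
The first bound is Gaussian concentration. For the second, $\|W\|$ is at most twice the maximum of $\langle a,Wa'\rangle$ over at most $81^n$ pairs from a $1/4$-net of the sphere. Each term exceeds $3\sqrt D$ with probability at most $e^{-9D/2}$.

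**Lemma 1.** *Let $0<\delta\le1/6$ and let $q\ge2$ be an integer. There are $m\le Cq/\delta$ and real numbers $\nu_1,\dots,\nu_m$ such that*
$$\sum_{j=1}^m|\nu_j|\le1+C\delta,\qquad \sup_{|t-1|\le\delta}\Big|\sum_{j=1}^m\nu_j\sin\frac{j\pi t}2-\frac1t\Big|\le C\delta e^{-q}.$$

**Proof.** The function $\psi(t)=1/t-\sin(\pi t/2)$ is holomorphic away from $0$ and vanishes at $1$. Hence $|\psi|\le C\delta$ on the disc $|t-1|\le3\delta$. Cauchy's inequality gives $|\psi^{(i)}|\le C\delta\,i!\,\delta^{-i}$ on $[1-2\delta,1+2\delta]$.

Convolve the indicator of $[1-3\delta/2,1+3\delta/2]$ once with the uniform density on $[-\delta/4,\delta/4]$, and $q$ times with the uniform density on $[-\delta/(4q),\delta/(4q)]$. The resulting function $\chi$ is $C^q$, equals one on $[1-\delta,1+\delta]$ and vanishes outside $[1-2\delta,1+2\delta]$. Moreover $|\chi'|\le4/\delta$, and $|\chi^{(i)}|\le(4q/\delta)^i$ for $i\le q$.

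Let $a_j$ be the coefficients of $\psi\chi$ in the orthonormal basis $(\sin(j\pi t/2))_{j\ge1}$ of $L^2[0,2]$. We have $\int(\psi\chi)^2\le C\delta^3$ and $\int((\psi\chi)')^2\le C\delta$. Therefore
$$\sum_j|a_j|\le\Big(\sum_j(1+\delta^2j^2)a_j^2\Big)^{1/2}\Big(\sum_j\frac1{1+\delta^2j^2}\Big)^{1/2}\le C\delta .$$
By Leibniz's rule, $|(\psi\chi)^{(q)}|\le C\delta(5q/\delta)^q$. Integrating by parts $q$ times yields $|a_j|\le C\delta^2(4q/(\delta j))^q$. For $m=\lceil4eq/\delta\rceil$ we obtain
$$\sum_{j>m}|a_j|\le C\delta^2e^{-q}\frac m{q-1}\le C\delta e^{-q}.$$
It remains to take $\nu_j=a_j+\mathbf 1_{\{j=1\}}$. □

**Lemma 2.** *Proposition 1 holds for $n\ge2$.*

**Proof.** Apply Lemma 1 with $q=\lceil2\ell\rceil$ and put $\bar\nu=\sum_j|\nu_j|$. Let $N$ be a large integer, to be chosen later, and set $p=mN$ and $h=\pi/(2N)$. For an $n\times n$ matrix $S$, let
$$J(S)=\begin{pmatrix}0&-S\\S^T&0\end{pmatrix}.$$
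For $U=(U',U'')$ and $a=(a',a'')$ in $\mathbb R^{2n}$, we have $\langle a,J(G)U\rangle=\langle U',Ga''\rangle-\langle a',GU''\rangle$. Its standard deviation is at most $\kappa(|U'||a''|+|a'||U''|)\le\kappa|U||a|$. Hence the covariance $Q(U)$ of $J(G)U$, which is known, satisfies
$$Q(U)\preceq\kappa^2|U|^2I. \tag{4.2}$$

*Construction.* Append $n$ simulated standard Gaussian coordinates to $r$. Split the resulting vector into copies $R_j$ with weights $|\nu_j|/\bar\nu$, over the $j$ with $\nu_j\ne0$. Put $E_{p-jN}=\nu_jR_j$, and $E_i=0$ for the other $i\in\{0,\dots,p\}$. The $E_i$ are independent, and
$$E_{p-jN}\sim\mathcal N\big(\nu_j(Bg,0),\ \bar\nu|\nu_j|I\big).$$
Split $Z$ into $Z_i=B+\sqrt p\,G_i$, $1\le i\le p$, where the $G_i$ are independent copies of $G$.

Start from $U_0=E_0$. At step $i\in\{1,\dots,p\}$, stop and output $0$ if
$$h^2p^2\kappa^2|U_{i-1}|^2>\delta. \tag{4.3}$$
Otherwise simulate $\beta_i\sim\mathcal N\big(0,(\delta/p)I-h^2p\,Q(U_{i-1})\big)$, which is possible by (4.2), and set
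$$U_i=U_{i-1}+hJ(Z_i)U_{i-1}+\beta_i+E_i .$$
The output consists of the last $n$ coordinates of $U_p$, plus independent Gaussian noise of variance $(1+C_1\delta)^2-\bar\nu^2-\delta$. This number is nonnegative if $C_1$ is large enough.

*Comparison with a linear recursion.* Condition on all the $E_l$ and on the steps before $i$. If the procedure has not stopped, the vector
$$\eta_i=h\sqrt p\,J(G_i)U_{i-1}+\beta_i$$
has law $\mathcal N(0,(\delta/p)I)$. After a stop, let $\eta_i$ be a fresh vector with this law. The conditional law never depends on the conditioning. Thus $\eta_1,\dots,\eta_p$ are independent of each other and of the $E_l$.

Put $T=I+hJ(B)$ and $\eta_0=0$. Until the procedure stops, $U_i$ coincides with
$$U_i^*=T^i\sum_{l=0}^iT^{-l}(E_l+\eta_l). \tag{4.4}$$
Since $J(B)$ is skew-symmetric with norm at most $2$, we have $I\preceq T^TT=TT^T\preceq(1+4h^2)I$. So $\|T^{-1}\|\le1$, and for $i\le p$ and $N$ large, $\|T^i\|\le\exp(\pi^2m/(2N))\le2$.

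The sum in (4.4) has mean of norm at most $\bar\nu|Bg|$. Its centered terms are independent and symmetric, with total covariance at most $(\bar\nu^2+\delta)I$. Lévy's maximal inequality, (4.1) and (2.5) show that
$$\max_{i\le p}|U_i^*|^2\le CD/\delta$$
with probability at least $1-2e^{-\ell}$. Now $hp=\pi m/2\le C\ell/\delta$. On this event, by (2.4),
$$h^2p^2\kappa^2\max_i|U_i^*|^2\le C\kappa^2\ell^2D/\delta^3=Cc_1^2\delta\le\delta$$
for $c_1$ small. Then (4.3) never occurs, and $U_p=U_p^*$.

*Law of $U_p^*$.* This vector is Gaussian. As $N\to\infty$, we have $T^{jN}\to\exp(j\pi J(B)/2)$ for $j\le m$, and $\max_{i\le p}\|T^i(T^i)^T-I\|\to0$. Both limits are uniform on the compact set (2.5). We can therefore choose $N$, depending only on $\delta,n,\ell$, so that the law of $U_p^*$ is within $e^{-\ell}$ in total variation of
$$\mathcal N\Big(\sum_j\nu_je^{j\pi J(B)/2}(Bg,0),\ (\bar\nu^2+\delta)I\Big).$$
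Let $t$ be a singular value of $B$, with unit vectors satisfying $Bv=tu$ and $B^Tu=tv$. Then $|t-1|\le\delta$, $B^{-1}u=v/t$, and
$$e^{xJ(B)}(u,0)=\big(\cos(xt)\,u,\ \sin(xt)\,v\big),\qquad x\in\mathbb R.$$
Expand $Bg$ in the left singular vectors and apply Lemma 1. The last $n$ coordinates of the mean differ from $g$ by a vector of norm at most
$$C\delta e^{-q}|Bg|\le C\sqrt D\,e^{-2\ell}\le Ce^{-\ell},$$
because $D\le2e^\ell$. The final variance is at least one, so this shift costs at most $Ce^{-\ell}$ in total variation. □

**Lemma 3.** *Proposition 1 holds for $n=1$.*

**Proof.** Let $a^2=c_2/\ell$, where $c_2\le1$ is a small absolute constant to be chosen later. If $c_1^2\le c_2$, we may add noise to $(Z-1)/\delta$ and obtain
$$x=x_0+a\zeta,\qquad x_0=(B-1)/\delta\in[-1,1],\qquad\zeta\sim\mathcal N(0,1).$$
For complex $w$ with $|w|\le4$, define
$$\mu(w)=\frac r{\sqrt\delta}\Big(\frac1{1+\delta w}-1\Big),\qquad v(w)=40+\frac{1-(1+\delta w)^{-2}}\delta,$$
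$$F(u,w)=(2\pi v(w))^{-1/2}\exp\Big(-\frac{(u-\mu(w))^2}{2v(w)}\Big),\qquad u\in\mathbb R.$$
For $\delta_0$ small, $|v(w)-40|\le10$. Hence $F$ is holomorphic in $w$, and $\int F(u,w)\,du=1$.

Suppose that, given $r$, we could draw $u$ from the density $F(\cdot,x_0)$. Then $r+\sqrt\delta\,u$ would have conditional law $\mathcal N(r/B,\,1+40\delta-B^{-2})$, and therefore law $\mathcal N(g,1+40\delta)$. Adding noise would finish the proof, provided $C_1\ge20$. It is thus enough to simulate this density from $(r,x)$ with error $Ce^{-\ell}$.

By (2.5), $|r|\le8\sqrt{\ell/\delta}$ except with probability $2e^{-\ell}$. Fix such an $r$. Then $|\mu(w)|\le C\sqrt\ell$, and
$$|F(u,w)|\le\exp(C\ell-u^2/C). \tag{4.5}$$
Here and until the choice of $c_2$, the constants $C$ do not depend on $c_2$. Let $\varphi_a$ be the $\mathcal N(0,a^2)$ density. For $|x|\le2$, set
$$K_x(u)=\int_{-1}^1F(u,x+it)\,\varphi_a(t)\,dt .$$
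This function is real by conjugate symmetry. Its integral is $\pi_0=P(|a\zeta|\le1)$.

*The kernel has the right mean.* Let $w=x_0+a(\zeta+i\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Then
$$\mathbb E\big[K_x(u)\mathbf 1_{\{|x|\le2\}}\big]=\mathbb E\big[F(u,w)\mathbf 1_{\{|\operatorname{Re}w|\le2,\ |\operatorname{Im}w|\le1\}}\big].$$
The rectangle contains the disc $|w-x_0|\le1$, whose complement has probability $e^{-1/(2a^2)}$. The law of $w$ is invariant under rotations about $x_0$. The mean value property on the disc, together with (4.5), gives
$$\int\Big|\mathbb E\big[K_x(u)\mathbf 1_{\{|x|\le2\}}\big]-F(u,x_0)\Big|\,du\le C\exp\Big(C\ell-\frac1{2a^2}\Big)\le e^{-\ell} \tag{4.6}$$
for $c_2$ small.

*The kernel is almost positive.* By (4.5), there is an absolute constant $C_2$ such that $\int_{|u|>C_2\sqrt\ell}|K_x|\le e^{-\ell}$. Fix $|u|\le C_2\sqrt\ell$ and write $F(u,w)=e^{H(w)}$, with $H$ holomorphic and real on the real axis. We have $|H|\le C\ell$ for $|w|\le4$. Hence $|H'|,|H''|\le C\ell$ for $|w|\le3$. With $\Psi(w)=H(w)+(w-x)^2/(2a^2)$,
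$$K_x(u)=\frac1{ia\sqrt{2\pi}}\int_{x-i}^{x+i}e^{\Psi(w)}\,dw .$$
For $c_2$ small, $\Psi'$ changes sign on $[x-1/2,x+1/2]$, so it has a real zero $x^*$ there. Move the contour to the vertical segment through $x^*$. It stays inside $|w|\le3$.

On the two horizontal sides, $\operatorname{Re}(w-x)^2\le-3/4$. Their contribution has modulus at most
$$Ca^{-1}\exp\big(C\ell-3/(8a^2)\big). \tag{4.7}$$
On the vertical side, Taylor's formula gives
$$\Psi(x^*+it)=\Psi(x^*)-\frac{t^2}{2a^2}+\varrho(t),\qquad|\varrho(t)|\le C\ell t^2\le\frac{t^2}{8a^2}.$$
The number $\Psi(x^*)$ is real, and $\operatorname{Re}e^\varrho\ge2-e^{|\varrho|}$. The real part of the vertical contribution is thus at least
$$e^{\Psi(x^*)}\big(2\pi_0-2/\sqrt3\big)>0,$$
since $\pi_0>0.68$. So the negative part $K_x^-(u)$ is bounded by (4.7). Integrating over $u$ and fixing $c_2$ small enough, we obtain $\int K_x^-\le2e^{-\ell}$ and $1-\pi_0\le e^{-\ell}$.

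Finally, draw $u$ from the density $K_x^+/\int K_x^+$, and take $u=0$ if $|x|>2$ or $|r|>8\sqrt{\ell/\delta}$. This density is at $L^1$ distance at most $1-\pi_0+2\int K_x^-\le5e^{-\ell}$ from $K_x$. Since $P(|x|>2)\le1-\pi_0$, the lemma follows from (4.6). □

## 5. Proofs of the theorems

We drop the index $k$ when working in one block. Since $\Lambda(n,\ell)\ge\sqrt D$, definition (2.6) gives
$$\frac\sigma\tau\sqrt{D/\delta}\le\frac{\delta^2}6,\qquad \frac{\sigma}{\tau\sqrt\delta}\le\kappa, \tag{5.1}$$
with $\kappa$ as in (2.4).

### 5.1. Proof of Theorem 1

The vector $y^{(1)}-\tilde A\theta$ is centered Gaussian, with covariance at most $s(\theta)^2I/\delta$. By (4.1), the event
$$\mathcal B_k=\Big\{\|\tilde A-A\|\le6\sigma\sqrt{D/\delta},\quad |y^{(1)}-\tilde A\theta|\le2s(\theta)\sqrt{D/\delta}\Big\}$$
has probability at least $1-2e^{-\ell_k}$. It depends only on the pilot. Fix a pilot in $\bigcap_k\mathcal B_k$. By (5.1), $\|\tilde A-A\|\le\tau$ in every block, so $\mathcal K_0\subset\mathcal K$.

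Let $k\in\mathcal K$, so that $\|\tilde A^{-1}\|\le1/\tau$. Put
$$B=A\tilde A^{-1},\qquad g=\tilde A(\theta-u)/\hat s=(\tilde A\theta-y^{(1)})/\hat s .$$
From (5.1) we get
$$\|B-I\|\le\delta,\qquad|s(u)-s(\theta)|\le\sigma|u-\theta|\le\delta s(\theta). \tag{5.2}$$
Since $A^TA=\tilde A^TB^TB\tilde A$, this proves (ii).

It also gives $\hat s\ge s(\theta)/2$, so (2.5) holds. Given the pilot, $r$ has law $\mathcal N(Bg,I)$. It is independent of $X^{(3)}\tilde A^{-1}$, which has mean $B$ and whose noise satisfies (2.4) by (5.1). We also have $u+\hat s\tilde A^{-1}g=\theta$. By Proposition 1, the conditional law of $z_k$ is within $Ce^{-\ell_k}$ of $\mathcal N(\theta_k,\tilde V_k)$.

The blocks are conditionally independent, and total variation is subadditive over products. Summing over $k$ and adding the probability of $\bigcup_k\mathcal B_k^c$ proves (i). □

### 5.2. Proof of Theorem 2

*Upper bound.* Let $(A,\theta)\in\mathcal A\times\Theta$. Then $\lambda(A_k)\ge2\tau_k$, and (3.2) and (5.1) give $s(\theta_k)\le(1+\delta)s_k$. On the event of Theorem 1(ii), all blocks are retained and
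$$\tilde V_k\preceq(1+C\delta)^2s_k^2\big((A_k^0)^TA_k^0\big)^{-1}.$$
The right-hand side is known. Add noise to $z_k$ to reach this covariance, and multiply by $A_k^0$. This simulates the known-operator model with $\gamma=1+C\delta$, with error $C\Omega$.

*Lower bound.* We simulate in the opposite direction. In one block, write $s=s(\theta^0)$ and $\Delta=\theta-\theta^0$. Define the matrix-valued linear maps
$$L(h)=\mathbb E\big[W\langle W\theta^0,h\rangle\big],\qquad \Gamma(\Delta)=\mathbb E\big[W\Delta\,(W\theta^0)^T\big].$$
The matrix $L(h)$ lies in the support of $W$, and $L(h)\Delta=\Gamma(\Delta)h$. By isotropy, $L(h)\theta^0=|\theta^0|^2h$. By the Cauchy–Schwarz inequality, $\|L(h)\|\le|\theta^0||h|$ and $\|\Gamma(\Delta)\|\le|\theta^0||\Delta|$.

Put $B=I+\sigma^2s^{-2}\Gamma(\Delta)$. Since $\sigma|\theta^0|\le s$, (3.2) and (5.1) give $\|B-I\|\le\sigma|\Delta|/s\le\delta$. Now set
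$$h=B^{-1}A^0\Delta,\qquad A(\theta)=A^0-\sigma^2s^{-2}L(h).$$
Then $|h|\le2s\sqrt{D/\delta}$, and $\|A(\theta)(A^0)^{-1}-I\|\le\sigma|h|/(s\tau)\le\delta$. So $A(\theta)\in\mathcal A$. Using $A^0\Delta=h+\sigma^2s^{-2}L(h)\Delta$, we find
$$A(\theta)\theta=A^0\theta^0+\varepsilon^2s^{-2}h. \tag{5.3}$$

Suppose that we observe $A^0\theta+\gamma s\eta$, with $\gamma=\sqrt{1-\delta}/(1+C_1\delta)$. Subtract $A^0\theta^0$ and split with weights $1-\delta$ and $\delta$. After rescaling, the first copy has law $\mathcal N(Bg,I)$ with $g=(1+C_1\delta)h/s$, and (2.5) holds.

The second copy gives an unbiased Gaussian estimator $\hat\Delta$ of $\Delta$, with known covariance at most $s^2I/(\delta\tau^2)$. Put $Z=I+\sigma^2s^{-2}\Gamma(\hat\Delta)$. Its mean is $B$. For unit vectors $a,a'$, the linear form $\langle a,\Gamma(\cdot)a'\rangle$ has norm at most $|\theta^0|$. Hence $\operatorname{Var}\langle a,Za'\rangle\le\sigma^2/(\delta\tau^2)\le\kappa^2$. Proposition 1 now provides, after rescaling, a vector $\hat h$ whose law is within $Ce^{-\ell}$ of $\mathcal N(h,s^2I)$.

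Simulate an independent copy $(W',\xi')$ of $(W,\xi)$. The vector $h'=\varepsilon\xi'-\sigma W'\theta^0$ has law $\mathcal N(0,s^2I)$, and
$$\mathbb E[\sigma W'\mid h']=-\sigma^2s^{-2}L(h'),\qquad\mathbb E[\varepsilon\xi'\mid h']=\varepsilon^2s^{-2}h'.$$
The residuals of these regressions are independent of $h'$. Define
$$X=A^0+\sigma W'-\sigma^2s^{-2}L(\hat h-h'),\qquad y=A^0\theta^0+\varepsilon\xi'+\varepsilon^2s^{-2}(\hat h-h').$$
This keeps the residuals and replaces $h'$ by $\hat h$. If $\hat h$ were exactly $\mathcal N(h,s^2I)$, then by (5.3) the pair $(X,y)$ would follow (2.1) with parameters $(A(\theta),\theta)$.

Doing this in every block simulates model (2.1) with error $C\Omega$, uniformly in $\theta\in\Theta$. Therefore $\mathcal R_0(\gamma)\le\mathcal R+C\Omega$. The function $\mathcal R_0$ is nondecreasing and $\gamma\ge1-C\delta$, which concludes the proof. □

### 5.3. Proof of Theorem 3

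*(a)* We use moment matching, as in Lepski et al. (1999). Let $a=(1-\gamma)/(4\log8)$ and $m=\lfloor a\log M\rfloor$. For $i\in\{0,1\}$, let $P_i$ be the law of $T=j/m$, where $j$ is binomial with parameters $(m,1/2)$, conditioned to have the parity of $i$. For any function $F$,
$$\mathbb E_0F(T)-\mathbb E_1F(T)=2^{1-m}\sum_{j=0}^m(-1)^j\binom mjF(j/m).$$
This vanishes for polynomials of degree less than $m$. With $\mu_i=\mathbb E_i(1+T)^{-1}$, it gives
$$\mu_0-\mu_1=2^{1-m}m\int_0^1t^{m-1}(1-t)^m\,dt=2^{1-m}\binom{2m}m^{-1}\ge8^{-m}\ge M^{-(1-\gamma)/4}.$$
Let hypothesis $i$ state that the average of the $\theta_k$ is within $(\mu_0-\mu_1)/4$ of $\mu_i$. Under $\mathcal N(\theta,M^\gamma I)$, the average of the observations has standard deviation $M^{-(1-\gamma)/2}$. It separates the hypotheses with error tending to zero.

In model (2.1), draw $T_1,\dots,T_M$ independently from $P_i$, and set
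$$b_k=\rho\sigma(1+T_k),\qquad\theta_k=(1+T_k)^{-1}.$$
By Chebyshev's inequality, hypothesis $i$ holds with probability tending to one. The $y_k$ carry no information, since $b_k\theta_k=\rho\sigma$.

The variable $x_k/\sigma-\rho$ has density $\sum_l\rho^l(\mathbb E_iT^l)H_l/l!$ with respect to $\mathcal N(0,1)$, where the $H_l$ are the Hermite polynomials. They are orthogonal, with squared norms $l!$. For $\rho^2\le m$, the total variation distance between the two laws of the data is therefore at most
$$M\Big(\sum_{l\ge m}\frac{\rho^{2l}}{l!}\Big)^{1/2}\le M\Big(\frac{e\rho^2}m\Big)^{m/2}.$$
For large $M$ we have $m\ge(a/2)\log M$. If $2ec_\gamma/a\le e^{-8/a}$, the bound is at most $1/M$. This proves (a).

*(b)* We use the following theorem of Abbe and Boix-Adserà (2020), in its Gaussian case. Put independent uniform signs $\omega_i$ on the vertices of a finite graph. On each edge, observe $Y_{ij}=a_{ij}\omega_i\omega_j+\zeta_{ij}$, with known $a_{ij}$ and independent standard Gaussian $\zeta_{ij}$. Then $\mathbb E[(\mathbb E[\omega_u\omega_v\mid Y])^2]$ is at most the probability that $u$ and $v$ are connected when the edges are opened independently with probabilities
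$$p_{ij}=\mathbb E\big[(\mathbb E[\omega_i\omega_j\mid Y_{ij}])^2\big].$$
Here $p_{ij}=\mathbb E\tanh^2(a_{ij}Y_{ij})\le\min\{1,a_{ij}^2(1+a_{ij}^2)\}\le2a_{ij}^2$.

Let $m=\lfloor\frac12\log_2\rho\rfloor$ and $d=\lfloor n/m\rfloor$. Choose disjoint subsets $S_0=\{1\},S_1,\dots,S_{m-1},S_m=\{n\}$ of $\{1,\dots,n\}$, the inner ones having size $d$. With $(e_j)$ the canonical basis, put
$$w_l=|S_l|^{-1/2}\sum_{j\in S_l}\omega_je_j,\qquad A=2\rho\sigma\Big(I-\frac12\sum_{l=0}^{m-1}w_{l+1}w_l^T\Big),\qquad\theta=\omega_1\sum_{l=0}^m2^{-l}w_l .$$
The $w_l$ are orthonormal. Hence the singular values of $A$ lie in $[\rho\sigma,3\rho\sigma]$, $|\theta|^2\le4/3$, and $A\theta=2\rho\sigma e_1$.

The two hypotheses are $\langle\theta,e_n\rangle=\pm2^{-m}$. Since $2^{-m}\ge\rho^{-1/2}$, they are separated with error tending to zero under $\mathcal N(\theta,\rho^{-3/2}I)$.

In model (2.1), the sign to be found is $\omega_1\omega_n$, and $y$ carries no information. The only informative entries of $X$ join consecutive sets $S_l$ and $S_{l+1}$, with $a_{ij}^2=\rho^2/(|S_l||S_{l+1}|)$. The opening probabilities of the edges at vertex $1$ sum to at most $2\rho^2$. At an inner vertex they sum to at most $4\rho^2/d$, which is at most $2^{-8}$ if $c$ is small. Every path from $1$ to $n$ has length at least $m$. A union bound over self-avoiding paths gives
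$$\mathbb E\big[(\mathbb E[\omega_1\omega_n\mid X,y])^2\big]\le2\rho^2\sum_{j\ge m}2^{-8(j-1)}\le C\rho^{-2}\longrightarrow0 .$$
The Bayes error therefore tends to $1/2$, which proves (b). □

## References

Abbe, E., Boix-Adserà, E., 2020. An information-percolation bound for spin synchronization on general graphs. Ann. Appl. Probab. 30, 1066–1090.

Cavalier, L., Golubev, Y., 2006. Risk hull method and regularization by projections of ill-posed inverse problems. Ann. Statist. 34, 1653–1677.

Cavalier, L., Hengartner, N.W., 2005. Adaptive estimation for inverse problems with noisy operators. Inverse Problems 21, 1345–1361.

Cavalier, L., Raimondo, M., 2007. Wavelet deconvolution with noisy eigenvalues. IEEE Trans. Signal Process. 55, 2414–2424.

Childs, A.M., Kothari, R., Somma, R.D., 2017. Quantum algorithm for systems of linear equations with exponentially improved dependence on precision. SIAM J. Comput. 46, 1920–1950.

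Delattre, S., Hoffmann, M., Picard, D., Vareschi, T., 2012. Blockwise SVD with error in the operator and application to blind deconvolution. Electron. J. Stat. 6, 2274–2308.

Efromovich, S., Koltchinskii, V., 2001. On inverse problems with unknown operators. IEEE Trans. Inform. Theory 47, 2876–2894.

Hoffmann, M., Reiß, M., 2008. Nonlinear estimation for linear inverse problems with error in the operator. Ann. Statist. 36, 310–336.

Johannes, J., Schwarz, M., 2013. Adaptive Gaussian inverse regression with partially unknown operator. Comm. Statist. Theory Methods 42, 1343–1362.

Kroll, M., 2019. Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. ESAIM Probab. Stat. 23, 524–551.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

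Lou, M., Bresler, G., Pananjady, A., 2025. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint.

Marteau, C., 2009. On the stability of the risk hull method for projection estimators. J. Statist. Plann. Inference 139, 1821–1835.

Marteau, C., Sapatinas, T., 2017. Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. Ann. Inst. Henri Poincaré Probab. Stat. 53, 1675–1718.

Spokoiny, V., 2025. Estimation and inference in error-in-operator model. arXiv:2504.11834.

Stefanski, L.A., Cook, J.R., 1995. Simulation-extrapolation: the measurement error jackknife. J. Amer. Statist. Assoc. 90, 1247–1256.

Trabs, M., 2018. Bayesian inverse problems with unknown operators. Inverse Problems 34, 085001.
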